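# Tight Deterministic Query Bounds for Worst-case Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In worst-case adaptive submodular maximization, a policy selects at most $k$ of $n$ items, sees the state of each selected item, and is judged under the least favorable realization. For utility functions that are worst-case monotone, worst-case submodular and minimally dependent, Tang (2022) obtained the ratio $1-1/e$ with $nk$ queries. He also obtained $1-1/e-\epsilon$ with $O(n\log\frac1\epsilon)$ queries, but only in expectation over the policy's random choices. We show that this expectation cannot be removed. For every fixed $\eta>0$, all large $k$ and all $n\ge k^{2+\eta}$, a deterministic policy needs $\Omega(nk)$ queries to reach even $1-1/e-1/k$. This holds even if it may query arbitrary partial realizations. For policies that query only marginal utilities at their current observation, we show that the deterministic complexity is $\Theta(n\min\{k,1/\epsilon\})$, for all small $\epsilon$ and the same range of $n$ and $k$. The hard instances have independent states, with $n^{O(k\log k)}$ states per item.

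## 1. Introduction

Adaptive submodularity (Golovin and Krause 2011) explains why greedy policies do well on average in tasks such as active learning and viral marketing. Tang (2022) developed its counterpart for a decision maker who needs a guarantee under every realization. He introduced *worst-case submodular* functions and showed that a greedy policy achieves the optimal ratio $1-1/e$ under a cardinality constraint $k$.

That policy evaluates up to $nk$ marginal utilities. Tang also gave a sampling policy that evaluates only $O(n\log\frac1\epsilon)$ of them and loses $\epsilon$ in the ratio. However, its guarantee concerns the *expected* worst-case utility, so an individual run may fall short. Since the purpose of the model is to protect every run, we ask:

*Can the query bound of the sampling policy be achieved with a guarantee that always holds?*

If it cannot, a second question follows:

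*How many queries does such a guarantee cost?*

A randomized policy that meets its guarantee and its query bound on every run still does so once its random bits are fixed. Both questions therefore concern deterministic policies. We answer them under Tang's three assumptions: worst-case monotonicity, worst-case submodularity and minimal dependency.

We first give a deterministic policy with ratio $1-1/e-\epsilon$ that makes $O(n/\epsilon)$ queries (Theorem 1). Like Tang's policies, it makes only *online* queries, which ask for a worst-case marginal utility at the current observation.

Our main result is the matching lower bound (Theorem 2). Suppose that $n\ge k^{2+\eta}$ and that $\epsilon\ge 1/k$ is sufficiently small. Then $\Omega(n/\epsilon)$ online queries are necessary. If the policy may query arbitrary hypothetical observations, then $\Omega(n/(\epsilon^2k))$ queries are necessary.

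At $\epsilon=1/k$ both bounds equal $\Omega(nk)$, while sampling uses $O(n\log k)$ queries. In this range, the plain greedy policy therefore has optimal query complexity among deterministic policies. Moreover, in any bound that is uniform in $k$, removing the expectation raises the dependence on $\epsilon$ from $\log\frac1\epsilon$ to $\frac1\epsilon$.

The hard instances have many states. We charge nothing for minimizing over them: one query returns a worst-case marginal utility together with a state attaining it.

## 2. Related Works

The greedy ratio $1-1/e$ for set functions is due to Nemhauser et al. (1978). Sampling achieves $1-1/e-\epsilon$ with $O(n\log\frac1\epsilon)$ queries (Mirzasoleiman et al. 2015, Buchbinder et al. 2017). Building on the threshold method of Badanidiyuru and Vondrák (2014), Kuhnle (2021) and Li et al. (2022) achieved this ratio deterministically with $O(n/\epsilon)$ queries. Their algorithms first build a trial set to estimate the optimum, which online queries do not permit. Our policy uses the lazy evaluations of Minoux (1978) with a varying tolerance, and needs no such estimate.

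Set functions are the one-state case of our problem, so lower bounds for them apply here. The bounds of Kuhnle (2021), Li et al. (2022) and Peng and Rubinstein (2025) are at most linear in $n$. The closest result we know is Theorem 18 of the preprint arXiv:2612.21633. For $k=\lfloor n^{2/3}\rfloor$, it shows that a deterministic $(1-1/e)$-approximation needs $\Omega(n^{4/3})=\Omega(n\sqrt k)$ queries.

For the worst-case adaptive problem we obtain the optimal factor $k$ in place of $\sqrt k$, in the different range $k\le n^{1/(2+\eta)}$. In terms of $n$ alone, our exponent approaches $3/2$. Our proof uses states, so it does not improve the bound for set functions.

We borrow three tools. Hiding a set of linear value among items of exponentially decaying value goes back to Nemhauser and Wolsey (1978). Answering queries first and choosing the function afterwards is the usual adversary method, also used in the preprint above. Our masks use the Lipschitz extension formula of McShane (1934).

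## 3. Preliminaries

We write $a^+=\max\{a,0\}$ and $S+u=S\cup\{u\}$. For a set function $h$, let $h(u\mid S)=h(S+u)-h(S)$.

### 3.1. Items and States

There is a set $E$ of $n$ items and a finite set $O$ of states. A *realization* $\phi:E\to O$ is drawn from a known prior with support $U^+$. A *partial realization* $\psi$ is the restriction of some $\phi\in U^+$ to a set $\mathrm{dom}(\psi)$. We view it as a set of item–state pairs.

### 3.2. Policies and Worst-case Submodularity

A policy $\pi$ selects items one at a time and observes their states. Let $E(\pi,\phi)$ be the set it selects under $\phi$. For a utility function $f\ge0$, put
$$f_{wc}(\pi)=\min_{\phi\in U^+}f(E(\pi,\phi),\phi).$$

The function $f$ has *minimal dependency* if $f(S,\phi)$ depends only on the restriction $\psi$ of $\phi$ to $S$. We then write $f(\psi)$. For $u\notin\mathrm{dom}(\psi)$, the worst-case marginal utility is
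$$f_{wc}(u\mid\psi)=\min_o f(\psi+(u,o))-f(\psi),$$
where $o$ ranges over the states of $u$ that are possible given $\psi$.

**Definition 1 (Tang 2022).** The function $f$ is *worst-case monotone* if $f_{wc}(u\mid\psi)\ge0$ always holds. It is *worst-case submodular* if $f_{wc}(u\mid\psi)\ge f_{wc}(u\mid\psi')$ whenever $\psi\subseteq\psi'$ and $u\notin\mathrm{dom}(\psi')$.

We call an instance *admissible* if $f$ has both properties and minimal dependency.

### 3.3. Problem Formulation

Let $k\le n$, and let $\mathrm{OPT}$ be the largest value of $f_{wc}(\pi)$ over policies that select at most $k$ items. We consider two ways of accessing $f$.

- An *online query* returns $f_{wc}(u\mid\psi)$ and some minimizing state, where $\psi$ is the current observation.
- An *unrestricted query* returns either the same information or the value $f(\psi)$, for any partial realization $\psi$ of any size.

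Computation between queries is free. A policy *has ratio* $\alpha$ if it selects at most $k$ items and satisfies $f_{wc}(\pi)\ge\alpha\,\mathrm{OPT}$ on every admissible instance.

The following inequality is implicit in the proof of Theorem 2 of Tang (2022).

**Lemma 1.** *On an admissible instance, every $\psi$ with $\mathrm{dom}(\psi)\ne E$ satisfies*
$$\mathrm{OPT}\le f(\psi)+k\max_{u\notin \mathrm{dom}(\psi)} f_{wc}(u\mid\psi).$$

*Proof:* Run an optimal policy. Give items in $\mathrm{dom}(\psi)$ their states in $\psi$. Give every other selected item a state that minimizes its gain on top of $\psi$ and the earlier selections. By worst-case submodularity, such an item $u$ adds at most $f_{wc}(u\mid\psi)$. By worst-case monotonicity, the combined observation is worth at least as much as the optimal policy's own observation, which is worth at least $\mathrm{OPT}$. $\Box$

## 4. A Deterministic Policy with Linearly Many Queries

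Our *Adaptive Lazy Worst-case Greedy Policy* $\pi^l$ (Algorithm 1) has a parameter $\xi\in[1/k,1/4]$. It keeps a label $\lambda_u$ that bounds the worst-case marginal utility of $u$ from above. A short first phase ties the sum of the labels to the utility already collected. The second phase is approximately greedy, with a tolerance that shrinks over time.

**Algorithm 1. Adaptive Lazy Worst-case Greedy Policy $\pi^l$**

Throughout, $\psi$ is the current observation. The variable $F$ is the sum of the worst-case marginal utilities that the selected items had when they were selected.

1. Split $E$ into $B=\lceil\xi k\rceil$ nonempty blocks of size at most $2n/B$.
2. For each block in turn, set $\lambda_u\leftarrow f_{wc}(u\mid\psi)$ for all its items, and select its item of largest label.
3. Set $t\leftarrow1$. While $t\le k-B$:
   - Let $u$ be an unselected item of largest label. If $\lambda_u\le F/(2k)$, stop.
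   - Query $a=f_{wc}(u\mid\psi)$, and let $\kappa_t=\min\{1/2,\ \xi\sqrt{k/t}\}$.
   - If $a\ge(1-\kappa_t)\lambda_u$, select $u$ and increase $t$ by one. Otherwise set $\lambda_u\leftarrow a$.

**Theorem 1.** *For every $\epsilon\in(0,1)$, there is a deterministic policy that has ratio $1-1/e-\epsilon$ on admissible instances and makes $O(n\min\{k,1/\epsilon\})$ online queries.*

*Proof:* If $\epsilon<4/k$, use Tang's greedy policy. Otherwise run $\pi^l$ with $\xi=\epsilon/4$.

*Utility.* Labels remain upper bounds by worst-case submodularity, and $F\le f(\psi)$. If the policy stops early, Lemma 1 gives $\mathrm{OPT}\le\frac32f(\psi)$, which suffices.

Otherwise, by Lemma 1, the $t$-th selection in Step 3 multiplies $(\mathrm{OPT}-f(\psi))^+$ by at most $1-(1-\kappa_t)/k$. We have $B\le2\xi k$ and $\sum_t\kappa_t\le2\xi k$. The final gap is therefore at most $e^{-1+4\xi}\mathrm{OPT}\le(1/e+\epsilon)\mathrm{OPT}$.

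*Queries.* Step 2 makes $n$ queries, and at most $k$ queries in Step 3 lead to a selection. Call the other queries *failed*, and assume that there is at least one.

Let $F^*$ be the value of $F$ just before the last query, and put $\lambda^*=F^*/(2k)$. Let $\lambda^0_u$ be the label assigned in Step 2. Each $\lambda_u^0$ is at most the contribution of its block to $F$. Hence $F^*>0$ and
$$\sum_u\lambda^0_u/\lambda^*\le\frac{2n}{B}\cdot 2k\le\frac{4n}{\xi}.\tag{1}$$

The largest label never increases, so every label queried in Step 3 exceeds $\lambda^*$. Suppose a label $\lambda$ is queried when the counter is $t$. Step 2 contributed at least $\lambda$ to $F$, and each later selection contributed at least $\lambda/2$. Thus $F^*\ge t\lambda/2$, that is, $k/t\ge\lambda/(4\lambda^*)$.

If $\lambda\in(4^i\lambda^*,4^{i+1}\lambda^*]$, it follows that $\kappa_t\ge\frac12\min\{1,2^i\xi\}$. A failed query multiplies the label by less than $1-\kappa_t$. So an item has $O(1+2^{-i}/\xi)$ failed queries while its label lies in this range.

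The label of $u$ visits at most $\lambda^0_u/\lambda^*$ ranges with $i\geq 0$. Hence $u$ has $O(1/\xi+\lambda_u^0/\lambda^*)$ failed queries. By (1), the total is $O(n/\xi)$. $\Box$

## 5. Lower Bounds for Deterministic Policies

**Theorem 2.** *For every $\eta\in(0,1]$ there are $c,\epsilon_0>0$ such that the following holds whenever $1/k\le\epsilon\le\epsilon_0$ and $n\ge k^{2+\eta}$. Suppose a deterministic policy has ratio $1-1/e-\epsilon$ on admissible instances with $n$ items, and always makes at most $Q$ queries.*

1. *If its queries are online, then $Q\ge cn/\epsilon$.*
2. *If its queries are unrestricted, then $Q\ge cn/(\epsilon^2k)$.*

*Both bounds hold already when the states are independent and uniform over a known set of size $n^{O(k\log k)}$.*

Combining Theorems 1 and 2 with the greedy policy gives the following.

**Corollary 1.** *Fix $\eta\in(0,1]$. Let $k\ge1/\epsilon_0$, $n\ge k^{2+\eta}$ and $0\le\epsilon\le\epsilon_0$. The deterministic online query complexity of the ratio $1-1/e-\epsilon$ is $\Theta(n\min\{k,1/\epsilon\})$. If $\epsilon=O(1/k)$, the deterministic unrestricted query complexity is $\Theta(nk)$.*

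We outline the proof. Under one realization, the policy faces a set function $g$. Most items of $g$ fall short, by a factor $1-\Theta(\epsilon)$, of the gain promised by Lemma 1. For each window of $\Theta(\epsilon k)$ consecutive set sizes, a different hidden group of items achieves that gain (Section 5.1). The other realizations allow an informed policy to collect the largest possible utility (Section 5.2). A good policy must then search afresh in $\Omega(1/\epsilon)$ windows (Sections 5.3 and 5.4).

Let $d=\lceil8/\eta\rceil$, and let $A\ge d$ be a sufficiently large integer constant. We choose $\epsilon_0$ sufficiently small in terms of $\eta$ and $A$. In particular, $k\ge1/\epsilon_0$ is large. Put
$$q=d\lceil\epsilon k\rceil,\quad \delta=q/k,\quad w=A^3q,\quad m=k-2d,\quad M=k+14q,\quad L=\lceil3k\ln k\rceil.$$
Then $\epsilon\le\delta\le2d\epsilon$. The *window* of a set $S$ is $j(S)=\lfloor|S|/w\rfloor$. Let $J=\{0,\dots,\lfloor L/w\rfloor\}$.

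An instance is specified by the following data.

- Pairwise disjoint *groups* $G_j\subseteq E$ of size $2L$, for $j\in J$. We set $G_j=\emptyset$ for $j\notin J$.
- A *key* $Z$ of $d$ items outside all groups.
- *Masks* $\theta_j:2^E\to[0,d]$ for $j\in J$, with $\theta_0(\emptyset)=0$. We require $|\theta_j(u\mid S)|\le1/(Aq)$ for all $u$, and $\theta_j(u\mid S)=0$ for $u\in G_j$.

Sections 5.1 and 5.2 apply to every choice of these data.

### 5.1. A Set Function Whose Good Items Change

Fix a nondecreasing $C^2$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\tau(t)=\chi(t+1)\chi(2-t)$ and $\sigma(t)=\int_{-\infty}^t\tau$. Then $\tau=1$ on $[0,1]$, $\tau=0$ outside $(-1,2)$, and $0\le\sigma\le3$.

For $j\in J$, write $s=|S|$ and $x=|S\cap G_j|$, and define
$$b_j(S)=w\,\sigma\!\Big(\frac sw-j\Big)\chi\!\Big(\frac{x-d}{A^2q}\Big)+\tau\!\Big(\frac sw-j\Big)\Big(\min\{x,A^2q+d\}-\theta_j(S)\Big).\tag{2}$$
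Let $b=\sum_{j\in J}b_j$. Note that $b(\emptyset)=0$ and $b_j\le4w$.

**Lemma 2.** *For $u\notin S$ and $v\notin S+u$:*

1. $-1/10\le b(u\mid S)\le A^2$;
2. $b(u\mid S)\ge9/10$ *if* $u\in G_{j(S)}$;
3. $b(u\mid S+v)\le b(u\mid S)+1/(100q)$.

*Proof:* The constants in $O(\cdot)$ depend only on $\chi$. Fix $j$. Write $\tau_s=\tau(s/w-j)$ and $h(S)=\min\{x,A^2q+d\}$. Split $b_j=\alpha+\beta-\gamma$, where $\alpha$ is the first term of (2), $\beta=\tau_sh$ and $\gamma=\tau_s\theta_j$.

As a function of real $(s,x)$, the term $\alpha$ is nondecreasing in both variables. Its first partial derivatives are $O(A)$, and its second partial derivatives are $O(1/(Aq))$. Adding an item moves $(s,x)$ by $(1,0)$ or $(1,1)$. Hence $0\le\alpha(u\mid S)\le O(A)$, and adding $v$ changes $\alpha(u\mid S)$ by $O(1/(Aq))$.

For the mask term, every $S$ satisfies $|\gamma(u\mid S)|\le1/(Aq)+O(d/w)=O(1/(Aq))$.

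For the remaining term,
$$\beta(u\mid S)=\tau_s\,h(u\mid S)+(\tau_{s+1}-\tau_s)\,h(S+u).$$
The first summand lies in $[0,1]$. Since $h$ is submodular, adding $v$ increases it by at most $O(1/w)$. The second summand has absolute value $O(A^2q/w)=O(1/A)$. Adding $v$ changes it by $O(A^2q/w^2+1/w)=O(1/w)$.

Altogether,
$$-O(1/A)\le b_j(u\mid S)\le O(A),\qquad b_j(u\mid S+v)\le b_j(u\mid S)+O(1/(Aq)).$$
Moreover, $b_j(u\mid S)=0$ unless $u\in G_j$ or $|j-j(S)|\le1$. So at most four indices contribute to any marginal of $b$. Parts 1 and 3 follow for large $A$.

For part 2, let $j=j(S)$ and $u\in G_j$. Then $\tau=1$ on $[s/w-j,\,(s+1)/w-j]$, and $\gamma(u\mid S)=0$. If $x<A^2q+d$, then $\beta(u\mid S)=1$ and $\alpha(u\mid S)\ge0$. Otherwise $\beta(u\mid S)=0$ and $\alpha(u\mid S)=1$. The other indices contribute at least $-O(1/A)$. $\Box$

Now define
$$\ell(S)=\frac{(1-10\delta)|S|+20\delta\, b(S)}{k},\qquad r(S)=e^{-\ell(S)},\qquad g(S)=1-r(S).\tag{3}$$

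**Lemma 3.** *The function $g$ is submodular, and $g(\emptyset)=0$. For every $u\notin S$,*
$$(1-1/M)^2\le r(S+u)/r(S)\le1-1/M.$$
*If $u\in G_{j(S)}$, this ratio is at most $1-1/m$.*

*Proof:* Let $a=\ell(u\mid S)$. By Lemma 2, $1-12\delta\le ka\le1+20A^2\delta$. Also, $ka\ge1+8\delta$ if $u\in G_{j(S)}$.

We have $M-1\ge(1+13\delta)k$ and $m-1\ge(1-3\delta)k$. For small $\delta$, this gives $1/(M-1)\le a\le2/M$, and $a\ge1/(m-1)$ if $u\in G_{j(S)}$. The bounds on the ratio follow from $e^{-1/(N-1)}\le1-1/N\le e^{-1/N}$.

For submodularity, let $z=\ell(v\mid S)$. Both $a$ and $z$ are at least $1/(2k)$. Part 3 of Lemma 2 gives $\ell(u\mid S+v)\le a+1/(5k^2)\le a(1+z)$. By concavity of $t\mapsto1-e^{-t}$,
$$g(u\mid S+v)\le r(S)e^{-z}(1+z)(1-e^{-a})\le g(u\mid S).\qquad\Box$$

### 5.2. The Adaptive Instance

Let $O=\{\bot\}\cup2^E$, with independent uniform states. We reduce $O$ at the end of this subsection. For $P\subseteq E$, let $\phi_P$ give the state $\bot$ to the items of $P$ and the state $P$ to all other items.

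A partial realization $\psi$ is of one of three kinds.

- It is *blank* if all its states are $\bot$. Its *signature* is $(P,X)=(\mathrm{dom}(\psi),\emptyset)$.
- It is *named* if it is not blank and $\psi\subseteq\phi_P$ for some $P$, which is then unique. Its signature is $(P,X)$ with $X=\mathrm{dom}(\psi)\setminus P\neq\emptyset$.
- It is *void* otherwise.

Call $\psi$ *live* if it is not void and $Z\not\subseteq P$. If $\psi$ is not live, then no extension of $\psi$ is live. Call an item $u$ *critical* for $P$ if $Z\setminus P=\{u\}$.

We use two sequences:
$$\rho(x)=\begin{cases}(1-\frac1m)^x,&x\le d,\\ (1-\frac1m)^d\,(1-\frac{x-d}m)^+,&x\ge d,\end{cases}\qquad R(y)=\begin{cases}1-\frac yM,&y\le M-m,\\ \frac mM(1-\frac1m)^{y-(M-m)},&y\ge M-m.\end{cases}$$
Both start at $1$ and are nonnegative, nonincreasing and convex. Their decrements are at most $1/m$ and $1/M$, respectively. Also, $\rho(k-d)=0$ and $\rho(x)R(y)\le(1-1/M)^{x+y}$.

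Given a signature $(P,X)$, let $x=|X\cap G_{j(P)}|$. Let $y$ count the other items of $X$, omitting an item that is critical for $P$. Define
$$\hat f(\psi)=\begin{cases}g(P),&\psi\text{ live and blank},\\ 1-r(P)\,\rho(x)\,R(y+1),&\psi\text{ live and named},\\ 1,&\psi\text{ not live}.\end{cases}\tag{4}$$
The utility function is $f=\min\{W,\hat f\}$, where $W=1-1/k$.

Since $x+y+1\ge|X|$, Lemma 3 gives $1-\hat f(\psi)\le(1-1/M)^{|P|+|X|}$ whenever $\psi$ is not void. As $M\le2k$, it follows that
$$f(\psi)=W\quad\text{if }|P|\ge L-1\text{ or }|X|\ge L-1.\tag{5}$$

The *natural state* of $u$ at $\psi$ is $\phi_P(u)$ if $\psi$ is named, and $\bot$ otherwise.

**Lemma 4.** *The instance is admissible, and $\mathrm{OPT}=W$. The natural state attains $f_{wc}(u\mid\psi)$, except possibly when $\psi$ is blank, $u$ is critical for $\mathrm{dom}(\psi)$, and $f(\psi)<W$.*

*Proof:* Minimal dependency holds by definition. We first compute the worst-case marginals of $\hat f$. They vanish if $\psi$ is not live. Suppose now that $\psi$ is live. A state that destroys liveness yields the largest possible value $1$, so only the states that preserve liveness matter.

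*Blank observations.* Let $S=\mathrm{dom}(\psi)$. A state $P$ that preserves liveness satisfies $S\subseteq P$ and $u\notin P$. It leaves
$$1-\hat f(\psi+(u,P))\le r(S)(1-1/M)^{|P\setminus S|+x+y+1}.\tag{6}$$

If $u$ is not critical for $S$, the exponent is at least $2$, because $x+y=1$ when $P=S$. The state $\bot$ leaves $r(S+u)\ge r(S)(1-1/M)^2$, so $\bot$ is a minimizer.

If $u$ is critical for $S$, the state $\bot$ destroys liveness. The state $S$ leaves exactly $r(S)(1-1/M)$, so it is a minimizer by (6).

The worst-case marginal is therefore
$$\mu(u,S)=\begin{cases}g(u\mid S),&u\text{ not critical for }S,\\ r(S)/M,&u\text{ critical for }S.\end{cases}$$
Both expressions are nonincreasing in $S$, and the first is at least the second. A critical item stays critical as other items are added. Hence $\mu(u,S)$ is nonincreasing in $S$. Since groups avoid $Z$, Lemma 3 also gives
$$\mu(u,S)\ge r(S)/M,\qquad\text{and}\qquad\mu(u,S)\ge r(S)/m\ \text{ if }u\in G_{j(S)}.\tag{7}$$

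*Named observations.* Only the natural state preserves liveness. The marginal of $u$ is:

- $0$, if $u\in P$ or $u$ is critical for $P$;
- $r(P)\,[\rho(x)-\rho(x+1)]\,R(y+1)\le r(P)/m$, if $u\in G_{j(P)}\setminus P$;
- $r(P)\,\rho(x)\,[R(y+1)-R(y+2)]\le r(P)/M$, otherwise.

These quantities are nonnegative and nonincreasing in $x$ and $y$.

*Admissibility.* All the marginals above are nonnegative. Let $\psi\subseteq\psi'$ and $u\notin\mathrm{dom}(\psi')$. We have shown that $\hat f_{wc}(u\mid\psi)\ge\hat f_{wc}(u\mid\psi')$ when $\psi'$ is not live, when both are blank, and when both are named.

In the remaining case, $\psi$ is blank with domain $S$, and $\psi'$ is live and named with $P\supseteq S$. If $u\in P$, its marginal at $\psi'$ is zero. Otherwise that marginal is at most $\mu(u,P)\le\mu(u,S)$, by (7).

Thus $\hat f$ is worst-case monotone and worst-case submodular. Truncation preserves both properties, as observed by Yuan and Tang (2023), because
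$$f_{wc}(u\mid\psi)=\min\{\hat f_{wc}(u\mid\psi),\,(W-\hat f(\psi))^+\}.$$
A minimizing state for $\hat f$ is also minimizing for $f$, and every state is minimizing when $f(\psi)=W$. This proves the claim about natural states.

*The optimum.* Select the $d$ items of $Z$. If the utility is still below $W$, the observation is live and named, and $|P|<L$ by (5). Now select $k-d$ items of $G_{j(P)}\setminus P$, a set with more than $L$ items. Either liveness is lost or $\rho(x)=0$. In both cases the utility is $W$. $\Box$

By (5), a state $P$ with $|P|\ge L$ always yields the largest value $W$. Deleting these states from $O$ changes neither $\mathrm{OPT}$ nor any worst-case marginal. This leaves $n^{O(k\log k)}$ states.

### 5.3. The Adversary

Consider a deterministic policy that makes at most $Q$ queries, whatever answers it receives. We may assume $Q\le nk/3$, since otherwise Theorem 2 holds with $c=1/3$.

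The adversary gives the state $\bot$ to every selected item. It answers a marginal query $(u,\psi)$ with the natural state $o$ and the difference of two value queries, at $\psi+(u,o)$ and at $\psi$. It also inserts a value query at the empty observation at the start, and one at the final observation at the end. This gives at most $2Q+2\le nk$ value queries.

A value query is *recorded* if it is not void and its signature has $|P|<L$ and $|X|<L$. Its *footprint* is $P\cup X$. All other value queries receive the answer $W$, which is correct by (4) and (5).

**Lemma 5.** *Every set $V$ of at least $n/2$ items contains a set of $2L$ items that meets each footprint recorded so far in fewer than $d$ items.*

*Proof:* For large $k$, we have $8L^2\le k^{2+\eta/4}\le n^{1-\eta/4}$. A uniformly random $2L$-subset of $V$ contains $d$ items of a given footprint with probability at most
$$\binom{2L}{d}\Big(\frac{4L}{n}\Big)^d\le\Big(\frac{8L^2}{n}\Big)^d\le n^{-2}.$$
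There are at most $nk<n^2$ footprints, so a union bound applies. $\Box$

A recorded query is *near* $j$ if $|j(P)-j|\le1$. An item is *$j$-tested* if one of the following holds:

- it lies in $P\triangle P'$ for two recorded queries near $j$ with $|P\triangle P'|\le2dAq$;
- it lies in $X$ for a recorded query near $j$ with $|X|<17q$.

Initially, every $j\in J$ is *open*. Before answering a recorded query, the adversary *fixes* each open $j$ for which that query would raise the number of $j$-tested items above $n/4$.

To fix $j$, the adversary uses only the queries already answered. Let $V$ consist of the items that are neither $j$-tested nor in an earlier group. Then $|V|\ge n-n/4-2L^2\ge n/2$. The adversary chooses $G_j\subseteq V$ by Lemma 5 and sets
$$\theta_j(S)=\max_P\Big(|P\cap G_j|-\frac{|(S\triangle P)\setminus G_j|}{Aq}\Big)^+.\tag{8}$$
Here $P$ ranges over the answered recorded queries near $j$, and an empty maximum is $0$. This function takes values in $[0,d]$, ignores the items of $G_j$, and changes by at most $1/(Aq)$ when an item is added.

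The adversary answers each recorded query by (3) and (4), truncated at $W$. In this computation it sets $b_j=0$ and $G_j=\emptyset$ for every open $j$. It treats the query as live, and no item as critical.

After the last answer, it fixes the remaining indices in the same way. It then applies Lemma 5 to the items outside all groups, and takes $d$ items of the resulting set as $Z$. No footprint contains $Z$.

**Lemma 6.** *These choices satisfy $\theta_0(\emptyset)=0$, and every answer is correct for the resulting instance.*

*Proof:* Consider a recorded query with signature $(P',X)$. Its footprint does not contain $Z$. So the query is live, and $X$ contains no critical item. Indices that were already fixed when it was answered were treated correctly. Let $j$ be an index that was still open.

We first show that $b_j(P')=0$. Since $|P'\cap G_j|<d$, the first term of (2) vanishes. If the query is not near $j$, the factor $\tau$ in the second term vanishes too. If it is near $j$, it suffices to show that
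$$\theta_j(P')=|P'\cap G_j|.\tag{9}$$

The term $P=P'$ in (8) has this value. A term with $P\cap G_j=P'\cap G_j$ is no larger. For any other term, $P\triangle P'$ contains an item of $G_j$. That item was not $j$-tested when $j$ was fixed, so $|P\triangle P'|>2dAq$. Hence
$$|(P\triangle P')\setminus G_j|>2dAq-2d\ge dAq,$$
and the term is zero. This proves (9). Applied to the initial query, (9) gives $\theta_0(\emptyset)=0$.

It remains to check the factor $\rho(x)R(y+1)$ when $j=j(P')$ and $X\neq\emptyset$. The adversary used $R(|X|+1)$, which is correct if $x=0$. If $x>0$, then $X$ contains an item that was not $j$-tested, so $|X|\ge17q$. Since $x<d$, we get $y\ge16q\ge M-m$. Therefore
$$\rho(x)R(y+1)=(1-1/m)^xR(y+1)=R(|X|+1).$$

All value answers are thus correct. In the exceptional case of Lemma 4, (5) gives $|\mathrm{dom}(\psi)|<L-1$. Then $\mathrm{dom}(\psi)+u$ would be a footprint containing $Z$, which is impossible. So all marginal answers are correct as well. $\Box$

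### 5.4. Proof of Theorem 2

Let $S$ be the set selected by the policy. Let $N$ be the number of indices fixed before the last answer. The final query is recorded, so $b_j(S)=0$ for all other indices, by the proof of Lemma 6. Hence $b(S)\le4wN$.

Suppose that $N\le k/(80w)$. Then (3) gives $\ell(S)\le1-9\delta$. The all-$\bot$ realization has positive probability, and under it the policy obtains at most
$$g(S)\le1-e^{-1+9\delta}\le1-1/e-3\delta.$$
But the policy must obtain at least $(1-1/e-\epsilon)W\ge1-1/e-2\delta$. This contradiction shows that
$$N>k/(80w).\tag{10}$$

For each of these $N$ indices $j$, the queries near $j$ test more than $n/4$ items. Let $K_j$ be the number of these queries. Each query is near at most three indices, so $\sum_jK_j\le3(2Q+2)$.

*Online queries.* Every recorded query is blank, and its domain has at most one item outside $S$. So at most $k+K_j$ items are $j$-tested, which gives $K_j\ge n/5$. By (10),
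$$3(2Q+2)\ge\frac{nk}{400A^3q}.$$

*Unrestricted queries.* Join two queries near $j$ by an edge if $|P\triangle P'|\le2dAq$, and take a spanning forest of this graph. An item that distinguishes the ends of an edge also distinguishes the ends of some forest edge. So at most $(2dA+17)qK_j$ items are $j$-tested. By (10),
$$3(2Q+2)\ge\frac{nk}{320(2dA+17)A^3q^2}.$$

We have $q\le2d\epsilon k$, and both right-hand sides exceed any given constant once $k$ is large. The two bounds of the theorem follow. $\Box$

### 5.5. A Consequence for Set Functions

For a monotone submodular set function $h$, the greedy analysis of Nemhauser et al. (1978) compares the output with the following upper bound on the optimum:
$$\Gamma_k(h)=\min_P\Big\{h(P)+\max_{|T|\le k}\sum_{u\in T}h(u\mid P)\Big\}.$$
Our construction limits every deterministic algorithm whose guarantee holds against this bound.

**Corollary 2.** *Let $n,k,\epsilon$ be as in Theorem 2. Suppose a deterministic algorithm returns, for every nonnegative monotone submodular $h$, a set of at most $k$ items with value at least $(1-1/e-\epsilon)\Gamma_k(h)$. Then it needs at least $cn/(\epsilon^2k)$ value queries.*

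*Proof:* Give its queries to the adversary as blank observations. The answers are values of the monotone submodular function $h=\min\{W,g\}$.

If $h(P)<W$, then $|P|<L$. By Lemma 3, the set $G_{j(P)}\setminus P$ then contains $k$ items with $h(u\mid P)\ge(W-h(P))/k$. Thus $\Gamma_k(h)\ge W$, and the argument of Section 5.4 applies. $\Box$

## 6. Conclusion

For admissible instances with large $k$, $n\ge k^{2+\eta}$ and small $\epsilon$, guaranteeing the ratio $1-1/e-\epsilon$ on every run costs $\Theta(n\min\{k,1/\epsilon\})$ online queries. When $\epsilon=O(1/k)$, unrestricted queries do not help, and the $nk$ queries of the greedy policy are optimal up to a constant factor.

Our bounds leave three cases open: a bounded number of states, budgets $k$ of order $\sqrt n$ or more, and unrestricted queries when $\epsilon k$ is large.
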